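# The Round Complexity of Three-Agent Tasks in the Test-and-Set Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the test-and-set model of communication, every round has one winner, who hears nobody and is heard by everybody. Goubault, Ledent and Rajsbaum showed that three agents need exactly two such rounds to solve majority consensus. We determine how large a lower bound of this kind can be.

Consider three-agent tasks with at most $k$ input values per agent and $m$ output values. Every such task that is solvable in this model is solvable in $m^k+7m^2$ rounds. Conversely, for every $k\ge2$ and every multiple $m\ge21$ of three, we construct one that needs exactly $m^k-1$ rounds. The upper bound comes from a characterization of the solvable tasks, based on common distributed knowledge. We also show that deciding solvability is PSPACE-complete for three agents, and undecidable for four.

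These bounds separate three models of communication among three agents. With unreliable broadcast, we show that $13m^2$ rounds suffice for every solvable task, whatever the number of inputs. With immediate snapshot, it is known that no computable bound exists.

## 1 Introduction

The knowledge of a group of communicating agents can be described by a simplicial complex, whose vertices are local states and whose facets are global states. A task is solvable in $r$ rounds when the complex obtained after $r$ rounds can be labeled with legal output values [6, 8]. For a given $r$ this is a finite question. The difficulty is to know how large $r$ may have to be.

Goubault, Ledent and Rajsbaum [5] study the majority consensus task for three agents in three models. One round of unreliable broadcast solves it, and no number of rounds of immediate snapshot does. In the test-and-set model, one round fails and two rounds succeed.

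### From one task to all tasks

Suppose that some other task has resisted $r$ rounds of test-and-set. When can we conclude that it is unsolvable?

For immediate snapshot there is no computable answer, since three-agent solvability is undecidable, by a theorem of Gafni and Koutsoupias [4]. Herlihy and Rajsbaum [7] studied decidability in a range of shared-object models. For models obtained by deleting executions from iterated immediate snapshot, Kuznetsov and Rieutord [9] proved decidability in the case of two agents. The test-and-set model is a three-agent model of this kind.

The closest work on rounds is by Fraigniaud, Paz and Rajsbaum [3]. Their speedup theorem shows that $\epsilon$-approximate agreement among three agents needs $\lceil\log_2 1/\epsilon\rceil$ rounds, even with a test-and-set in every round. This is logarithmic in the number of output values. We know of no larger lower bound for a solvable task in this model, and of no general upper bound.

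We borrow from [3] the idea of labeling an intermediate state by what its agent would decide if it ran alone from then on. Their closure operator, however, enlarges the legal outputs of each input simplex separately, so for three agents it stabilizes within $m^3$ steps. Our lower bound comes from the interaction between different inputs.

### A first example: turning a dial

Agents $b$ and $c$ must output equal or adjacent positions on a dial marked $0,\dots,L$. Each must output $0$ if it hears nobody, and both must output $L$ if agent $a$ hears nobody. So far this resembles approximate agreement. We add one requirement: *agent $a$ must say whether the two positions differ and, if so, name the unordered pair.*

The requirement says that every position is named an even number of times. We will see that this parity holds at every intermediate stage of an algorithm. As a result, while $a$ keeps winning, the dial advances by at most one position per round.

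Now place one dial on each input triangle around a vertex of $a$. An agent that has heard only from $a$ does not know which triangle it is in, so it must set the dials of two triangles together. This lets us couple neighboring dials like the wheels of an odometer. Any algorithm must then count through all the readings.

### Distributed knowledge

Common distributed knowledge [2, 5] among the groups $\{a,b\}$ and $\{a,c\}$ ranges over the triangles reached by crossing $ab$-edges and $ac$-edges. Such a path turns around one vertex of $a$, within one component of its link. These components also drive the characterization of three-agent read/write tasks by Attiya, Fraigniaud, Paz and Rajsbaum [1]. We show that, once the legal outputs are closed under a simple rule, these components determine which partial algorithms fit together in the test-and-set model.

### Contributions

For three-agent tasks with at most $k$ input values per agent and $m$ output values, we prove the following.

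- For $k\ge2$ and $m\ge21$ divisible by three, some task needs exactly $m^k-1$ rounds of test-and-set (Theorem 7).
- Every task solvable in the test-and-set model is solvable in $m^k+7m^2$ rounds (Theorem 12).
- Solvability in this model is PSPACE-complete, and is already PSPACE-hard for one fixed $m$ (Theorem 13).
- Every task solvable with unreliable broadcast is solvable in $13m^2$ rounds (Theorem 14).

A short reduction from [4] shows that the test-and-set upper bound has no computable analogue for four agents (Proposition 15).

Throughout, the test-and-set model is the round-based model of [5]. We make no claim about programs that use test-and-set objects in arbitrary ways. Tasks may constrain the agents that hear from only part of the system, as in [3, 8]. Remark 8 adapts the lower bound to tasks that constrain only full input triples.

### Organization of the paper

Section 2 defines the models and tasks. Section 3 studies a single input triangle. Section 4 proves the bounds for test-and-set, and Section 5 treats the other models. Section 6 lists some remaining questions.

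## 2 Background

We first describe communication and tasks by simplicial complexes. We then record the shape of one round of test-and-set.

### 2.1 Simplicial complexes and communication

The agents are $a,b,c$. All complexes are finite and chromatic: each vertex $u$ has a color $\chi(u)\in\{a,b,c\}$, and the vertices of a simplex have distinct colors. Maps between complexes are simplicial and preserve colors. A *labeling* assigns to each vertex an element of a set $V$. The label of a simplex is a tuple indexed by its colors, written in the order $a,b,c$.

One round turns a complex $K$ into a complex $\Xi(K)$. Its vertices are the pairs $(u,S)$ with $u\in S\in K$, meaning that the agent in state $u$ received the states in $S$. Each simplex $\rho\in K$ contributes the following simplexes, together with their faces.

- **Immediate snapshot.** For each ordered partition of $\rho$, the simplex $\{(u,S_u):u\in\rho\}$, where $S_u$ is the union of the classes up to and including that of $u$.
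- **Test-and-set.** The same simplexes, but only for partitions whose first class is a single vertex, the *winner*.
- **Unreliable broadcast.** For each nonempty $B\subseteq\rho$, the simplex $\{(u,B\cup\{u\}):u\in\rho\}$.

On a triangle, these give the $13$, $9$ and $7$ communication graphs of [5].

We identify $u$ with its *solo* vertex $(u,\{u\})$. Thus a labeling of $\Xi^r(K)$ also labels $\Xi^j(K)$ for every $j\le r$. We use three elementary operations.

- **Pulling back.** A map $K\to K'$ induces a map $\Xi^r(K)\to\Xi^r(K')$, along which labelings can be pulled back.
- **Padding.** Pulling back along $(u,S)\mapsto u$ adds a final round that the agents ignore.
- **Gluing.** If two subcomplexes share only vertices, then so do their images under $\Xi^r$, and the shared vertices are the same. This follows by induction, because two solo vertices are never adjacent. Labelings of the images can therefore be combined when they agree on these vertices.

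### 2.2 Distributed tasks

**Definition 1.** A *task* consists of a pure two-dimensional input complex $\mathcal I$, a set $V$ of $m$ output values, and a set $\Delta(\rho)\subseteq V^{\chi(\rho)}$ for each simplex $\rho\in\mathcal I$. A labeling of $\Xi^r(\rho)$ *satisfies* $\Delta(\rho)$ if every facet has its label in $\Delta(\rho)$. The task is *solvable in $r$ rounds* if some labeling of $\Xi^r(\mathcal I)$ satisfies every $\Delta(\rho)$.

The task has at most $k$ input values per agent if $\mathcal I$ has at most $k$ vertices of each color. One often requires legal tuples on a face to extend to legal tuples on larger simplexes. This can be arranged without changing the solutions, by deleting the tuples that do not extend.

We write $\mathrm{St}(\rho)$ for the subcomplex of $\mathcal I$ formed by the triangles containing $\rho$, and set $\mathrm{St}(\emptyset)=\mathcal I$.

### 2.3 One round of test-and-set

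Until Section 5, $\Xi$ denotes test-and-set. The *fan* of a vertex $u\in K$ is the subcomplex of $\Xi(K)$ formed by the triangles in which $u$ wins. Over a triangle $\sigma=\{u,v,w\}$, it is the cone with apex $u$ over the path
$$(v,\{u,v\}),\quad (w,\sigma),\quad (v,\sigma),\quad (w,\{u,w\}).$$
We call the vertices $(u,\sigma),(v,\sigma),(w,\sigma)$ *central*. The triangle $\{u,(v,\sigma),(w,\sigma)\}$ is the *middle triangle at $u$*. Distinct fans share only central vertices, and no edge.

For an edge $e$, the complex $\Xi(e)$ consists of two disjoint edges, one for each winner. Induction on $j$ gives two further facts.

- **(F1)** If $e$ is an edge of a triangle $\sigma$, each edge of $\Xi^j(e)$ lies in exactly one triangle of $\Xi^j(\sigma)$.
- **(F2)** Fix a vertex $v$. For each neighbor $u$, put $u^0=u$ and $u^{j+1}=(u^j,\{v,u^j\})$. For $\sigma=\{v,u,w\}$, the triangles of $\Xi^j(\sigma)$ containing $v$ form a cone over a path of length $3^j$ from $u^j$ to $w^j$.

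## 3 Distributed knowledge in closed relations

In this section we look at one input triangle, and ignore the constraints on its proper faces. We determine which triples of solo decisions are possible.

### 3.1 Closed relations and blocks

**Definition 2.** A relation $R\subseteq V^3$ is *closed* if
$$(x,y',z'),\ (x',y,z'),\ (x',y',z)\in R\quad\Longrightarrow\quad(x,y,z)\in R.\tag{1}$$
For an input triangle $\sigma$, let $R^\sigma$ be the least closed relation containing $\Delta(\sigma)$.

The four triples in (1) form what design theory calls a Pasch configuration. Exchanging primed and unprimed letters in two coordinates permutes them. Hence, in a closed relation, *any three of them imply the fourth*.

For example, majority consensus on mixed inputs allows $000$, $100$, $010$, $001$ and $111$. Taking $x'=y'=z'=0$ shows that its closure is $\{0,1\}^3$.

The *$a$-link* of $x$ in $R$ is the bipartite graph on two copies of $V$ with an edge $yz$ for each $(x,y,z)\in R$. We write $t\approx_a t'$ if $t,t'\in R$ have the same $a$-entry and give edges in the same component of its link. The classes of $\approx_a$ are the *$a$-blocks*. They are the sets of worlds over which $CD_{\{\{a,b\},\{a,c\}\}}$ quantifies in the complex with facets $R$. The same definitions apply to $b$ and $c$, and $\approx_u$ means $\approx_{\chi(u)}$.

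Two triples of $R$ that agree on $a$ and on one other agent lie in the same $a$-block. Taking $x'=x$ in (1) shows that, in a closed relation, **every component of a link is a complete bipartite graph**.

### 3.2 Computing the closure

The closure may contain $m^3$ triples, but it is reached in fewer steps. Put $N=6m^2$.

**Lemma 3.** Let $\Gamma$ be a monotone operator on subsets of $V^3$, with $S\subseteq\Gamma(S)$ for all $S$. Suppose that $(x,y',z'),(x,y,z'),(x,y',z)\in S$ implies $(x,y,z)\in\Gamma(S)$. Then, for every $R$, the sequence $\Gamma^j(R)$ is constant from $j=N$ on.

*Proof.* Let $R^*=\bigcup_j\Gamma^j(R)$. Starting from $S_0=\emptyset$, we build sets $S_i\subseteq\Gamma^{3i}(R)$ whose $a$-links have complete bipartite components, counting isolated vertices as such.

If $S_i\ne R^*$, then $R\not\subseteq S_i$ or $\Gamma(S_i)\ne S_i$. In both cases $\Gamma^{3i+1}(R)$ contains a triple outside $S_i$. Adding it joins two components of an $a$-link into one of diameter at most five. An application of $\Gamma$ joins the ends of every path of length three, so two applications complete this component. Let $S_{i+1}$ be $S_i$ with the merged component completed.

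There are $m$ links, each on $2m$ vertices, so fewer than $2m^2$ merges occur. ∎

**Lemma 4.** Let $\sigma$ be an input triangle.

1. If a labeling of $\Xi^r(\sigma)$ satisfies $\Delta(\sigma)$, then every triangle of $\Xi^j(\sigma)$, for $0\le j\le r$, has its label in $R^\sigma$.
2. For every $t\in R^\sigma$ and $r\ge N$, some labeling of $\Xi^r(\sigma)$ satisfies $\Delta(\sigma)$ and gives $\sigma$ the label $t$.

*Proof.* Suppose that a triangle $T$ has label $(x,y,z)$, and the central vertices of $\Xi(T)$ have labels $x',y',z'$. The three middle triangles then carry the premises of (1). This proves the first statement by downward induction on $j$.

For the second, let $\Gamma(S)$ be the set of conclusions of (1) with premises in $S$. By Lemma 3, $R^\sigma=\Gamma^r(\Delta(\sigma))$. We show by induction that each $t\in\Gamma^j(\Delta(\sigma))$ has a suitable labeling of $\Xi^j(\sigma)$. The case $j=0$ is immediate. For the step, map each fan of $\Xi(\sigma)$ onto $\sigma$, and pull back the labeling for the corresponding premise. The three labelings give the values $x',y',z'$ to the central vertices, so they glue. ∎

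## 4 Studying the number of rounds of test-and-set

We now turn to tasks with many inputs. We begin with a family of tasks whose round complexity can be computed exactly. We then characterize all solvable tasks and deduce the upper bound.

### 4.1 Proving lower bounds using linkages

Let $n=2k\ge4$, let $D_0,D_1$ be finite sets, and put $P=D_0\times D_1$. Regard each element of $D_h$ as a basis vector of $\mathbb F_2^{D_h}$. Then $P$ is a subset of the vector space $\mathbb F_2^{D_0}\times\mathbb F_2^{D_1}$. Let $\pi_i$ be the projection onto the factor with index $i\bmod2$.

A *reading* is a sequence of digits $d=(d_i)_{i\in\mathbb Z_n}$ with $d_i\in D_{i\bmod2}$. We write $d[i]\in P$ for the pair formed by $d_i$ and $d_{i+1}$, with the even-indexed digit first.

**Definition 5.** A *linkage* gives, for each $i\in\mathbb Z_n$, a subset $H_i\subseteq P$ and a reflexive symmetric relation $\sim_i$ on $P$ such that
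$$p'\sim_i q\sim_i p\ \text{ and }\ p'+q+p\in P\quad\Longrightarrow\quad p\sim_i p'+q+p.\tag{2}$$
A reading $d$ is *legal* if $d[i]\in H_i$ for all $i$. A *move* goes from a legal reading $d$ to a legal reading $d'$ with $d[i]\sim_i d'[i]$ for all $i$.

Implication (2) is automatic when two of $p',q,p$ are equal. It also holds whenever the truth of $p\sim_i q$ depends only on $p+q$.

Fix a linkage and two legal readings $\alpha,\omega$. We associate a task with these data. Agent $a$ has one input vertex $v$. The other input vertices are $u_i$, for $i\in\mathbb Z_n$, colored alternately $b$ and $c$. The input triangles are $\sigma_i=\{v,u_{i-1},u_i\}$, and we put $e_i=\{v,u_i\}$.

Agents $b$ and $c$ output elements of $P$. Agent $a$ outputs an element of
$$W=\{p+q:\ p\sim_i q\text{ for some }i\},$$
or a special symbol $\bot$, which counts as $0$ in sums. We identify both alphabets with subsets of one set $V$ of size $\max(|P|,|W|+1)$. The constraints are as follows.

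- *Solo:* $\Delta(v)=\{\bot\}$ and $\Delta(u_i)=\{\alpha[i]\}$.
- *Coupling:* $(x,y)\in\Delta(e_i)$ if $y\in H_i$, $x+y\in P$ and $y\sim_i x+y$, and moreover $y=\omega[i]$ in case $x=\bot$.
- *Parity:* $(x,y,z)\in\Delta(\sigma_i)$ if $\pi_i(x+y+z)=0$.

The edges $\{u_{i-1},u_i\}$ are unconstrained.

**Theorem 6.** This task is solvable in $r$ rounds of test-and-set if and only if $r$ moves lead from $\alpha$ to $\omega$.

*Proof.* Let $\alpha=d^0,\dots,d^r=\omega$ be a sequence of moves. The agents run the following algorithm.

> **Linkage algorithm**
>
> - Initially, $a$ holds $\bot$, and an agent with input $u_i$ holds $\alpha[i]$.
> - An agent changes its value in round $j$ only if it loses that round and $a$ won all earlier rounds.
> - In that case, an agent with input $u_i$ takes the value $d^j[i]$. Agent $a$ picks an input $u_i$ that it has seen, and takes the value $d^{j-1}[i]+d^j[i]$.
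> - After round $r$, each agent outputs its value.

Each agent knows which rounds it won. A loser receives the history of another agent, so it can identify all earlier winners and apply the rule.

The solo constraints hold. If $a$ wins every round, it outputs $\bot$ and the others output their pairs of $\omega$, which is legal.

Otherwise, let $j$ be the first round that $a$ loses. The winner of that round keeps its pair of $d^{j-1}$, the third agent takes its pair of $d^j$, and no value changes afterwards. On input $\sigma_i$, the value of $a$ has projection $d_i^{j-1}+d_i^j$ under $\pi_i$, so parity holds. On $\Xi^r(e_i)$ the outputs are $d^{j-1}[i]+d^j[i]$ and $d^{j-1}[i]$, so coupling holds.

Conversely, let $\delta$ be a solution in $r$ rounds. The relation $\Delta(\sigma_i)$ is closed, since the primed letters cancel when we add the premises of (1). By Lemma 4, parity holds on every triangle of every $\Xi^j(\sigma_i)$ with $j\le r$.

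Use the notation of (F2) around $v$. Since $\delta(v)=\bot$, parity makes $\pi_i\circ\delta$ constant on the path from $u_{i-1}^j$ to $u_i^j$. Call this constant $d_i^j$. We obtain readings $d^j$ with $\delta(u_i^j)=d^j[i]$. The solo constraints give $d^0=\alpha$, and coupling gives $d^r=\omega$.

We claim that the label $(x,y)$ of every edge $\varepsilon$ of $\Xi^j(e_i)$ satisfies
$$y\in H_i,\qquad x+y\in P,\qquad y\sim_i x+y.\tag{3}$$
For $j=r$ this follows from coupling. Let $j<r$, and assume the claim for $j+1$. The two edges of $\Xi(\varepsilon)$ have labels of the form $(x,y')$ and $(x',y)$. In particular, $y\in H_i$.

Let $T$ be the triangle of $\Xi^j(\sigma_i)$ containing $\varepsilon$. Both edges of $\Xi(\varepsilon)$ form a triangle with the same central vertex of $\Xi(T)$. Parity therefore gives $\pi_i(x+y')=\pi_i(x'+y)$. Parity on $T$ shows that $\pi_i(x+y)$ is a basis vector. The same arguments in $\sigma_{i+1}$ apply to the other projection. Hence $x+y\in P$, and the induction hypothesis gives
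$$q:=x+y'=x'+y\in P,\qquad y'\sim_i q\sim_i y.\tag{4}$$
As $x+y=y'+q+y$, condition (2) completes the proof of (3).

Finally, take $\varepsilon=\{v,u_i^j\}$. By (3), each $d^j$ is legal. For $j<r$ we have $x=\bot$, $y=d^j[i]$ and $y'=d^{j+1}[i]$. Then $q=y'$, and (4) gives $d^{j+1}[i]\sim_i d^j[i]$. So $d^0,\dots,d^r$ is a sequence of moves. ∎

### 4.2 An odometer

We now choose a linkage whose moves run through all the readings in order.

**Theorem 7.** Let $k\ge2$, and let $m\ge21$ be divisible by three. There is a three-agent task with at most $k$ input values per agent and $m$ output values that is solvable in $m^k-1$ rounds of test-and-set, and in no fewer.

*Proof.* Write $m=3\ell$, and take $D_0=\mathbb Z_3$, $D_1=\mathbb Z_\ell$ and $H_i=P$. A reading represents an integer between $0$ and $m^k-1$ in mixed radix, with $d_0$ least significant. Let $\alpha$ represent $0$ and let $\omega$ represent $m^k-1$.

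Write $\langle h\rangle$ for the basis vector of a digit $h$. Call $\langle h\rangle+\langle h+1\rangle$ a *step*, and call the step $\langle-1\rangle+\langle0\rangle$ the *carry*. Let $W_0$ consist of the pairs whose components are zero or steps, and in which at least one component is the carry when both are nonzero. Then
$$|W_0|=1+(3+\ell)+(3+\ell-1)=2\ell+6.$$

For $0\le i\le n-2$, read elements of $P$ as two-digit numbers with low digit $\pi_i$. Let $p\sim_i q$ if these numbers are equal or consecutive modulo $m$. Three consecutive numbers have distinct low digits, so the sum of their vectors is not in $P$. This proves (2).

Let $p\sim_{n-1}q$ if $p+q\in W_0$ and $\pi_{n-1}(p+q)$ is not the carry. This depends only on $p+q$, so (2) holds again. We have $W\subseteq W_0$. Since $\ell\ge7$, it follows that $|W|+1\le2\ell+7\le m=|P|$.

Every increment of a reading other than $\omega$ is a move. For the relation $\sim_{n-1}$, this uses the fact that the top digit changes only when digit $0$ carries.

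Conversely, consider a move, and let $i\le n-2$. If digit $i$ is unchanged, then so is digit $i+1$. If digit $i$ increases by one modulo its base, then the two-digit number increases by one modulo $m$, because both bases are at least three. Digit $i+1$ then increases by one if digit $i$ carries, and is unchanged otherwise. The top digit cannot carry. Thus, after reversing the move if necessary, it adds $0$ or $1$ to the integer represented.

The least number of moves from $\alpha$ to $\omega$ is therefore $m^k-1$, and Theorem 6 applies. ∎

For instance, a task with binary inputs and $21$ output values can need $440$ rounds. Leaving at most two values unused gives a lower bound of $(m-2)^k-1$ for every $m\ge21$.

**Remark 8.** The tasks of [5] are specified on input triangles only. Theorem 6 also holds in this form, with two more input values $\bullet$ and $\circ$ per agent.

Complete each $e_i$ to a new triangle using $\bullet$, and each original vertex to a new triangle using two inputs $\circ$. Move the constraint of each such face to its new triangle, leaving the added agents free. Every solution restricts to a solution of the original task.

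The algorithm needs two changes. An agent that has seen $\circ$ keeps its initial value, and $a$ takes the value $0$ if it sees only $\bullet$ when it first loses. If $a$ first loses in round $j$ on the triangle completing $e_i$, it outputs $0$ or $d^{j-1}[i]+d^j[i]$. Its partner outputs $d^{j-1}[i]$ or $d^j[i]$, so coupling holds.

### 4.3 Characterizing the solvable tasks

Fix an arbitrary task. For $\rho\in\mathcal I\cup\{\emptyset\}$, we define a set $Q(\rho)$ of labelings of $\mathrm{St}(\rho)$. One may think of $\rho$ as the inputs of the agents that have won so far. We write $\rho u$ for $\rho\cup\{u\}$, and $t[u\leftarrow x]$ for the triple $t$ with its $\chi(u)$-entry replaced by $x$.

**Definition 9.** For a triangle $\sigma$, let $Q(\sigma)=R^\sigma$. For the other $\rho$, we first define the *basic* labelings $f$ of $\mathrm{St}(\rho)$.

- For an edge $e$, we require $f|_e\in\Delta(e)$, and $f|_\sigma\in\Delta(\sigma)$ for all triangles $\sigma\supseteq e$.
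- For a vertex $v$, we require $f(v)\in\Delta(v)$, and $f|_e\in\Delta(e)$ for all edges $e\ni v$. For each triangle $\sigma=\{v,u,w\}$, we also require a path from $f(u)$ to $f(w)$ in the $\chi(v)$-link of $f(v)$ in $\Delta(\sigma)$.
- For $\rho=\emptyset$, no labeling is basic.

Suppose that a labeling $g_u$ of $\mathrm{St}(\rho u)$ is given for each vertex $u$ of $\mathrm{St}(\rho)$. We say that $f$ is *derived* from $(g_u)$ if each triangle $\sigma\supseteq\rho$ has a triple $z^\sigma\in V^3$ such that
$$z^\sigma[u\leftarrow f(u)]\ \approx_u\ g_u|_\sigma\quad\text{in }R^\sigma,\qquad\text{for all }u\in\sigma.\tag{5}$$
By decreasing dimension, let $Q(\rho)$ be the least set that contains the basic labelings and every labeling derived from a family with $g_u\in Q(\rho u)$.

Condition (5) includes the requirement that both triples belong to $R^\sigma$, and it implies $g_u(u)=f(u)$. Every $f\in Q(\rho)$ has $f|_\sigma\in R^\sigma$ for all $\sigma\supseteq\rho$. For derived labelings this follows from (1), and for basic ones from the completeness of link components.

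We will show that the task is solvable exactly when $Q(\emptyset)$ is nonempty.

**Lemma 10.** If the task is solvable, then $Q(\emptyset)\ne\emptyset$.

*Proof.* Let $\delta$ be a solution in $r\ge1$ rounds. By Lemma 4, all triangles of $\Xi^j(\sigma)$, for $j\le r$, have labels in $R^\sigma$. Two such triangles that share an edge through a vertex $p$ have $\approx_p$-equivalent labels.

*Edges.* Let $e\in\mathcal I$ be an edge, and let $\varepsilon$ be an edge of $\Xi^j(e)$. For $\sigma\supseteq e$, let $T_\sigma$ be the triangle of $\Xi^j(\sigma)$ containing $\varepsilon$. Define a labeling $g_\varepsilon$ of $\mathrm{St}(e)$ by $g_\varepsilon|_\sigma=\delta(T_\sigma)$. We show that $g_\varepsilon\in Q(e)$, by downward induction on $j$.

For $j=r$ it is basic. For $j<r$, let $z^\sigma$ consist of the central labels of $\Xi(T_\sigma)$. The left sides of (5) are then the labels of the middle triangles. For $u\notin e$, take this label itself as $g_u$. For $u\in e$, take $g_u=g_{\varepsilon'}$, where $\varepsilon'$ is the edge of $\Xi(\varepsilon)$ won by $\chi(u)$. The triangle containing $\varepsilon'$ shares an edge through the winner with the middle triangle, so (5) holds.

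*Vertices.* Fix $v\in\mathcal I$, say of color $a$, and put $x=\delta(v)$. With the notation of (F2), define $f_j(v)=x$ and $f_j(u)=\delta(u^j)$ for each neighbor $u$. We show that $f_j\in Q(v)$, again by downward induction. By (F2), $f_r$ is basic.

For $j<r$, take $g_v=f_{j+1}$. For a neighbor $u$, take $g_u=g_\varepsilon$, where $\varepsilon$ is the edge of $\Xi(\{v,u^j\})$ won by $u^j$. We must find $z^\sigma$ for each $\sigma=\{v,u,w\}$, where $u$ has color $b$ and $w$ has color $c$.

Let $u^j=p_0,\dots,p_L=w^j$ be the path of (F2). Put $T_l=\{v,p_{l-1},p_l\}$, and let $(x_l,y_l,z_l)$ be the central labels of $\Xi(T_l)$. For $p\in\{p_{l-1},p_l\}$, let $t_{l,p}$ be the label of the middle triangle at $p$ in $\Xi(T_l)$, and put
$$X(l,p)=\{s\in V:\ t_{l,p}[v\leftarrow s]\in R^\sigma\}.$$
All these sets are equal, for two reasons.

- Write $\delta(T_l)=(x,\beta,\gamma)$. Both this triple and $(x,y_l,z_l)$ belong to $R^\sigma$. By (1), $(s,\beta,z_l)\in R^\sigma$ if and only if $(s,y_l,\gamma)\in R^\sigma$. Thus $X(l,p_{l-1})=X(l,p_l)$.
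- The fans of $p_l$ over $T_l$ and $T_{l+1}$ share an edge through $p_l$. So $t_{l,p_l}$ and $t_{l+1,p_l}$ lie in one $\chi(p_l)$-block. By completeness, $X(l,p_l)$ and $X(l+1,p_l)$ both equal the set of $a$-entries of this block.

Since $x_1\in X(1,p_0)$, we get $x_1\in X(L,p_L)$. Set $z^\sigma=(x_1,y_L,z_1)$. We check (5) at the three vertices.

- At $v$: by (F2), all the triples $(x,y_l,z_l)$ lie in one $a$-block. By completeness, it also contains $(x,y_L,z_1)$ and $f_{j+1}|_\sigma$.
- At $u$: the left side is $t_{1,p_0}$, which is equivalent to $g_u|_\sigma$ as in the case of edges.
- At $w$: the left side is $t_{L,p_L}[v\leftarrow x_1]$. It belongs to $R^\sigma$ and agrees with $t_{L,p_L}$ on $b$ and $c$. It is therefore equivalent to $g_w|_\sigma$.

*The whole complex.* For each $v$, let $g_v$ be the labeling $f_1$ above. Let $z^\sigma$ consist of the central labels of $\Xi(\sigma)$. By (F2) and completeness, these derive the restriction of $\delta$ to $\mathcal I$. ∎

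For the converse, say that a labeling $f$ of $\mathrm{St}(\rho)$ is *realized in $r$ rounds* if it extends to a labeling of $\Xi^r(\mathrm{St}(\rho))$ satisfying $\Delta(\tau)$ for every simplex $\tau\supseteq\rho$. For $\rho=\emptyset$, such an extension solves the task. The next lemma shows that a derivation costs a single round.

**Lemma 11.** Let $r\ge N+1$.

1. Basic labelings, and elements of $Q(\sigma)$ for triangles $\sigma$, are realized in $r$ rounds.
2. If $f$ is derived from labelings realized in $r$ rounds, then $f$ is realized in $r+1$ rounds.

*Proof.* For triangles, the first statement is Lemma 4. A basic labeling for an edge is realized in zero rounds, and we pad.

For a vertex $v$, we use the usual two-agent algorithm for agreeing on an edge of a path [6]. Agent $\chi(v)$ always outputs $f(v)$, and the other two ignore its messages. In every round at least one of them hears the other. On inputs $u,w$, their pairs of views therefore form a path of length $3^r$ between their solo views. The paths for different inputs meet only at their ends.

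For $\sigma=\{v,u,w\}$, label this path by a walk from $f(u)$ to $f(w)$ in the link of $f(v)$ in $\Delta(\sigma)$. Such a walk exists because a shortest one has odd length below $2m\le3^r$. On $\Xi^r(\{v,u\})$ the outputs are always $f(v)$ and $f(u)$, so the remaining constraints hold too.

For the second statement, let $\delta_u$ realize $g_u$, and let $F_u$ be the fan of $u$ in $\Xi(\mathrm{St}(\rho))$. Pull $\delta_u$ back to $\Xi^r(F_u)$ along the map $F_u\to\mathrm{St}(\rho u)$ given by $(w,S)\mapsto w$. This gives $u$ the label $f(u)$. For $\tau\supseteq\rho$, a facet of $\Xi(\tau)$ won by $u$ is mapped onto $\tau\supseteq\rho u$. So all required constraints hold on each fan separately.

The fans may disagree on the central vertices. We change the labeling of $\Xi^r(F_u)$ so that each central vertex $p=(w,\sigma)$ of $F_u$ receives the $\chi(w)$-entry of $z^\sigma$.

Say that $u$ has color $a$ and $w$ has color $b$. Write $g_u|_\sigma=(x,y,z)$, and let $y^*$ be the desired label. Let $x',y',z'$ be the labels that $\delta_u$ gives to the central vertices of $\Xi(\sigma)$. By Lemma 4, $R^\sigma$ contains $(x,y',z')$ and $(x',y',z)$. By (5) and completeness, it contains $(x,y^*,z)$. Three triples of a Pasch configuration imply the fourth, so
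$$(x',y^*,z')\in R^\sigma.$$

Let $G_p$ be the fan of $p$ in $\Xi(F_u)$. Every triangle of $F_u$ through $p$ maps onto $\sigma$. Hence the central vertices in $G_p$ have label $x'$ or $z'$, according to their color. Map $G_p$ onto $\sigma$, and relabel $\Xi^{r-1}(G_p)$ by pulling back the labeling that Lemma 4 provides for $(x',y^*,z')$.

This satisfies $\Delta(\sigma)$ and gives $p$ the label $y^*$. It preserves the labels of all vertices that $G_p$ shares with other fans of $\Xi(F_u)$. It affects no constraint other than $\Delta(\sigma)$, because every vertex of $G_p$ has seen $p$, and thus all of $\sigma$.

The changes for different $p$ are therefore independent. After all of them, the labelings of the complexes $\Xi^r(F_u)$ agree on their common vertices, and we glue. ∎

### 4.4 The upper bound

It remains to bound the depth of derivations.

**Theorem 12.** For a three-agent task with at most $k$ input values per agent and $m$ output values, the following are equivalent in the test-and-set model:

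1. the task is solvable;
2. $Q(\emptyset)$ is nonempty;
3. the task is solvable in $m^k+7m^2$ rounds.

*Proof.* By Lemma 10, it suffices to show that the second statement implies the third.

For an edge $e$, define the *signature* of $g\in Q(e)$ to be $g|_e$. For a vertex $v$, fix one color other than $\chi(v)$. The signature of $g\in Q(v)$ consists of $g(v)$ and the values of $g$ on the vertices of that color.

In a derivation, the signature of $g_u$ determines two entries of each $g_u|_\sigma$, including the entry at $u$. So it determines the block in (5). We may therefore replace $g_u$ by any element of $Q(\rho u)$ with the same signature.

For an edge or vertex $\rho$, generate $Q(\rho)$ in stages. Stage $0$ consists of the basic labelings. Each later stage adds everything derived from earlier stages and from the sets $Q(\tau)$ with $\tau\supsetneq\rho$. If a stage brings no new signature, the next one adds nothing. If stage $0$ is empty, so is $Q(\rho)$.

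An edge has at most $m^2$ signatures, so each one that occurs does so by stage $m^2-1$. By Lemma 11, it has a representative realized in $(N+1)+(m^2-1)=7m^2$ rounds.

For a vertex $v$, a derivation uses exactly one element of $Q(v)$ and preserves its value at $v$. We can thus apply the argument to each value at $v$ separately. There are at most $m^k$ signatures with this value, so each one that occurs does so by stage $m^k-1$. Using the representatives chosen for edges, Lemma 11 realizes it in $7m^2+m^k-1$ rounds.

One last derivation realizes an element of $Q(\emptyset)$ in $m^k+7m^2$ rounds. ∎

### 4.5 Deciding solvability

We use a theorem of Wrochna [10, Theorem 3]. For a directed graph $H=(\Sigma,E)$, an *$H$-word* is a word whose consecutive symbols are related by $E$. There is a fixed $H$ for which the following problem is PSPACE-complete: given two $H$-words of equal length, can one be turned into the other through $H$-words, changing one symbol at a time?

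**Theorem 13.** Deciding whether an explicitly listed three-agent task is solvable in the test-and-set model is PSPACE-complete. It is PSPACE-hard even for one fixed set of output values.

*Proof.* The relations $R^\sigma$ and their blocks are computable in polynomial time. So are the signatures of each $Q(e)$. Indeed, fix $f|_e$ and the signatures of the two premises in $Q(e)$. The conditions for different triangles $\sigma\supseteq e$ are then independent, and each involves a constant number of unknown values. The same is true for basic labelings.

To verify that $f\in Q(v)$, guess a chain of derivations from a basic labeling, storing only the current one. To verify that $Q(\emptyset)\ne\emptyset$, guess one derivation and check its premises in this way. This takes nondeterministic polynomial space. Theorem 12 and Savitch's theorem give membership in PSPACE.

For hardness, take two $H$-words of length $\ell$, and let $n$ be the least even integer with $n\ge\max(4,\ell)$. Let $D_0=D_1$ be the set of nonempty subsets of $\Sigma$, each subset being one digit. For $0\le i\le\ell-2$, let $H_i$ express that $d_i\times d_{i+1}\subseteq E$. For the other $i$, put $H_i=P$. Let $p\sim_i q$ if the corresponding subsets intersect in both components. This depends only on $p+q$, so we have a linkage. Let $\alpha$ and $\omega$ spell the two words with singletons, padded with a fixed digit.

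Changing a symbol $s$ to $s'$ is simulated by the two moves $\{s\}\to\{s,s'\}\to\{s'\}$. Conversely, a legal reading describes a product $d_0\times\dots\times d_{\ell-1}$ of $H$-words, all reachable from each other by single changes. The products before and after a move share a word.

By Theorem 6, the associated task is solvable exactly when one word can be turned into the other. The task is constructed in polynomial time, and its output alphabet depends only on $\Sigma$. ∎

## 5 Studying the other models

We finally compare these bounds with the two other models of [5], and with test-and-set among more agents.

### 5.1 In the unreliable broadcast model

In this model an agent knows exactly which of the other agents were heard in a round. This removes the dependence on $k$.

**Theorem 14.** A three-agent task with $m$ output values that is solvable with unreliable broadcast is solvable in $13m^2$ rounds.

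*Proof.* Let $\Xi$ now denote unreliable broadcast, and let $U_r(\rho)$ be the set of labelings of $\mathrm{St}(\rho)$ realized in $r$ rounds. These sets increase with $r$. For $\tau\supseteq\rho$, restriction maps $U_r(\rho)$ into $U_r(\tau)$.

For a simplex $B$ of $\mathrm{St}(\rho)$, the triangles of $\Xi(\mathrm{St}(\rho))$ in which exactly $B$ is heard form a copy $C_B$ of $\mathrm{St}(\rho\cup B)$. Two distinct copies share at most one vertex. By gluing, we obtain the following recursion.

> $f\in U_{r+1}(\rho)$ if and only if $f$ extends to a labeling of $\Xi(\mathrm{St}(\rho))$ whose restriction to each $C_B$ belongs to $U_r(\rho\cup B)$.

For a triangle $\sigma$, the recursion iterates an operator satisfying the hypotheses of Lemma 3. To obtain $(x,y,z)$ from $(x,y',z')$, $(x,y,z')$ and $(x,y',z)$, let $a$ output $x$. Let $b$ and $c$ output $y$ and $z$ when they hear nobody, and $y'$ and $z'$ otherwise. Thus $U_r(\sigma)$ is constant from $r=N$ on.

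Now let $\rho$ be an edge or a vertex, and suppose that $U_r(\tau)$ is constant from $r_0$ on for all $\tau\supsetneq\rho$. Put $E_r=\{f|_\rho:f\in U_r(\rho)\}$. These sets increase and have at most $m^{|\rho|}$ elements. Hence $E_{r+2}=E_r$ for some $r$ between $r_0$ and $r_0+2m^{|\rho|}$.

Take $f\in U_{r+2}(\rho)$, and choose $g\in U_r(\rho)$ agreeing with $f$ on $\rho$. Label $(u,S)$ by $g(u)$ if $S$ meets $\rho$, and by $f(u)$ otherwise. This extends $f$. If $B$ meets $\rho$, then $C_B$ carries a restriction of $g$. Otherwise it carries a restriction of $f$, which belongs to $U_{r+2}(\rho\cup B)=U_r(\rho\cup B)$. So $f\in U_{r+1}(\rho)$. By the recursion, the sets for $\rho$ are constant from $r+1$ on.

Apply this to edges and then to vertices, and use the recursion once more for $\rho=\emptyset$. The sets $U_r(\emptyset)$ are constant from
$$N+(2m^2+1)+(2m+1)+1\le13m^2$$
on. ∎

### 5.2 In the immediate snapshot model, and with four agents

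Wait-free read/write solvability of finite three-agent tasks is undecidable [4], and it coincides with solvability in finitely many rounds of immediate snapshot [6]. Solvability in a given number of rounds is decidable. So no computable function of $k$ and $m$ bounds the rounds needed by solvable tasks in that model.

The same holds for test-and-set with four agents, defined as before by ordered partitions whose first class is a singleton.

**Proposition 15.** Solvability of four-agent tasks in the test-and-set model is undecidable.

*Proof.* Given a task for $a,b,c$, add an agent $d$ with one input value and one output value. Impose the original constraints on $a,b,c$, whether or not $d$ takes part.

Deleting $d$ from an ordered partition leaves an ordered partition. So an immediate snapshot algorithm for the original task solves the new one, by ignoring $d$.

Conversely, consider the executions in which $d$ wins every round. Its messages are fixed in advance, and the other agents follow arbitrary ordered partitions. An algorithm for the new task therefore gives an immediate snapshot algorithm for the original one. ∎

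## 6 Conclusion

For three agents, the two rounds of test-and-set needed by majority consensus can grow to $m^k-1$ for other solvable tasks, and never beyond $m^k+7m^2$. The lower bound, proved for $k\ge2$ and multiples $m\ge21$ of three, counts the readings of an odometer. The upper bound counts the ways of choosing classes of common distributed knowledge around one input vertex.

Some questions remain. The two bounds differ by $O(m^2)$, so for binary inputs we know the order $\Theta(m^2)$ but not the leading constant. We do not know whether the quadratic bound for unreliable broadcast is tight. It would also be interesting to know which other sets of communication graphs on three agents admit a computable bound, and which growth rates occur.

## References

1. H. Attiya, P. Fraigniaud, A. Paz and S. Rajsbaum. Solvability characterization for general three-process tasks. *PODC*, 2025.
2. A. Baltag and S. Smets. Learning what others know. *LPAR*, 2020.
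3. P. Fraigniaud, A. Paz and S. Rajsbaum. A speedup theorem for asynchronous computation with applications to consensus and approximate agreement. *PODC*, 2022. arXiv:2206.05356.
4. E. Gafni and E. Koutsoupias. Three-processor tasks are undecidable. *SIAM Journal on Computing*, 28(3):970–983, 1999.
5. É. Goubault, J. Ledent and S. Rajsbaum. Distributed knowledge in simplicial models. arXiv:2602.06945, 2026.
6. M. Herlihy, D. Kozlov and S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.
7. M. Herlihy and S. Rajsbaum. The decidability of distributed decision tasks. *STOC*, 1997.
8. M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *Journal of the ACM*, 46(6):858–923, 1999.
9. P. Kuznetsov and T. Rieutord. Brief announcement: On decidability of 2-process affine models. *DISC*, 2020. arXiv:2008.02099.
10. M. Wrochna. Reconfiguration in bounded bandwidth and treedepth. arXiv:1405.0847, 2014.
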